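# Improved Near-Linear Approximation of Hitting Sets for Planar Regions with Small Union Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal R$ be a set of $n$ connected planar regions of constant description complexity, in general position. Suppose that the union of any $r$ of them has complexity at most $r\varphi(r)$, where $\varphi\ge2$ is nondecreasing and $\varphi(r)/r$ is nonincreasing. We give randomized algorithms that hit all the regions with $O(\kappa\varphi(\kappa))$ points from a given set of $m$ points that meets every region, or with $O(\kappa\log\varphi(\kappa))$ points placed freely in the plane. In each case $\kappa$ is the optimum. The expected running time is $O((m+n\varphi(\kappa))\log^2\kappa\log n)$, with $m=0$ in the second case, which is near linear when $\varphi$ is at most polylogarithmic. Within the same time bound, Agarwal, Ezra, and Sharir obtained $O(\kappa\varphi(\kappa)\log n)$ points in both cases. For fat triangles and a given point set, our factor is $O(\log^*\kappa)$, which also improves the factor $O(\log\log\kappa)$ known for polynomial time.

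## 1 Introduction

Let $X$ be a set of points and $\mathcal R$ a finite family of regions, each containing a point of $X$. A *hitting set* of the range space $(X,\mathcal R)$ is a subset of $X$ that has a point in every region. We write $\kappa$ for the minimum size of a hitting set and put $n=|\mathcal R|$. We work in the plane, in two models. In the *discrete model* $X$ is a given set of $m$ points, and in the *continuous model* any point of the plane may be used. Computing $\kappa$ is NP-hard in both, and we ask how well it can be approximated in near-linear time.

We study this question for regions with small union complexity. We call $\mathcal R$ *well behaved* if the following conditions hold.

- Each region is semi-algebraic of constant description complexity, and is the closure of a connected open set.
- The input is in general position: boundaries meet only in transversal crossings, no three of them share a point, and, in the discrete model, no input point lies on a boundary.
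- The union of any $r$ regions has complexity at most $r\varphi(r)$. Here $\varphi:[1,\infty)\to[2,\infty)$ is a known nondecreasing function such that $\varphi(r)/r$ is nonincreasing.

This is the setting of Agarwal, Ezra, and Sharir [3], with the regularity assumptions spelled out. Throughout, $\log z$ means $\max\{1,\log_2z\}$.

**Previous results.** For well-behaved regions, Agarwal *et al.* [3] compute a hitting set of size $O(\kappa\varphi(\kappa)\log n)$ in expected time $O((m+n\varphi(\kappa))\log^2\kappa\log n)$. Their result holds in both models, with $m=0$ in the continuous one.

In polynomial time, rounding the linear relaxation with $\varepsilon$-nets gives the factor $O(\log\kappa)$ whenever the VC-dimension is bounded [9, 16, 17]. We know of no published improvement that assumes only small union complexity. For instance, the recent piercing bound of Keller and Smorodinsky [19], under the related assumption of hereditarily linear Delaunay graphs, still carries this logarithm. Small union complexity does give the factors $O(\varphi(\kappa))$ and $O(\log\varphi(\kappa))$ for the *dual* problem of covering points by regions [6, 14, 27], but those nets consist of regions and do not yield hitting sets.

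More is known for particular shapes. Pseudo-disks have linear-size $\varepsilon$-nets [25] and admit a local-search PTAS [22]. For fat triangles, Aronov *et al.* [6] obtain the factor $O(\log\log\kappa)$. Fat objects admit constant factors in the continuous model [7, 10]. Agarwal and Pan [4] made the $\varepsilon$-net approach run in near-linear time for several shapes that have suitable range-searching structures. This gives a constant factor for disks, for which Chan and He [11] later found faster algorithms.

**Our results.** We keep the running time of [3] and reduce the approximation factor, for every well-behaved family, from $O(\varphi(\kappa)\log n)$ to

(i) $O(\min\{\varphi(\kappa),\log\kappa\})$ in the discrete model (Theorem 5.1), and

(ii) $O(\log\varphi(\kappa))$ in the continuous model (Theorem 5.2).

Both factors hold against the optimum of the linear relaxation. In particular, every well-behaved family with linear union complexity has a constant-factor approximation in near-linear expected time. In the continuous model, a polylogarithmic $\varphi$ costs only a factor $O(\log\log\kappa)$. Table 1 lists the consequences in the discrete model for the classes considered in [3].

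| regions | $\varphi(r)$ | factor in [3] | new factor |
|---|---|---|---|
| pseudo-disks [18], fat wedges [23] | $O(1)$ | $O(\log n)$ | $O(1)$ |
| fat triangles [5] | $O(\log^*r)$ | $O(\log^*\kappa\log n)$ | $O(\log^*\kappa)$ |
| locally $\gamma$-fat objects [5] | $2^{O(\log^*r)}$ | $2^{O(\log^*\kappa)}\log n$ | $2^{O(\log^*\kappa)}$ |
| regions bounded by three-intersecting arcs, as in [15] | $O(\alpha(r))$ | $O(\alpha(\kappa)\log n)$ | $O(\alpha(\kappa))$ |

**Table 1.** Approximation factors in the discrete model, for well-behaved families from each class.

In the last three rows the new factor is also smaller than the polynomial-time factors quoted above. For the last row, the continuous model gives $O(\log\alpha(\kappa))$.

The algorithm is the same in both models. It solves the linear relaxation approximately, samples points from the solution, discards the regions that are hit, and repeats. Section 2 collects the facts about shallow cuttings that we need. Section 3 solves the relaxation using cuttings and point location alone, so no shape-specific range searching is required. It combines multiplicative reweighting [9, 13, 28] with depth reduction by cuttings, as in [3, 4, 11].

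Section 4 proves that a small sample reduces the expected value of the relaxation by a constant factor. The difficulty is that the optimal dual solution for the missed regions depends on the sample. We average this solution over all samples and build a cutting for the average, which no longer depends on the sample. In the continuous model the cutting covers the whole plane, and a planar separator then lowers the sampling rate from $\varphi$ to $\log\varphi$. Section 5 assembles the algorithm.

Several of these ideas have precedents. Sampling from a fractional solution so as to halve the matching number was used for rectangles by Zerbib [29], following Rao, Eom, and Kim. Dual solutions supported on the missed sets appear in work of Pálvölgyi [24]. Our averaging step was suggested by the analysis of majority votes by Aden-Ali *et al.* [2]. Cuttings for LP weights were used for multicover in [12], and cuttings were combined with separators for independent sets in [1].

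## 2 Fractional Solutions and Shallow Cuttings

**Conventions.** We use the real RAM, in which operations on a constant number of regions take constant time. Any $r$ regions have union complexity $O(r^2)$, so we may assume $\varphi(r)=O(r)$. Note also that $\varphi(cr)\le c\varphi(r)$ for $c\ge1$.

In the continuous model we let $X$ be the plane minus the boundaries of the regions, and we put $m=0$ in time bounds. This loses nothing: by general position, every point has a nearby point of $X$ that lies in all the regions containing it.

For $\mathcal G\subseteq\mathcal R$ and a point $p$, let $\mathcal G_p$ be the set of regions of $\mathcal G$ containing $p$. Weights on points or regions are extended to sets by summation.

**The linear relaxation.** A *fractional hitting set* of $\mathcal G$ is a finitely supported function $x:X\to\mathbb R_{\ge0}$ with $x(R)\ge1$ for all $R\in\mathcal G$. A *fractional packing* is a function $y:\mathcal G\to\mathbb R_{\ge0}$ with $y(\mathcal G_p)\le1$ for all $p\in X$. For any such pair,

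$$y(\mathcal G)\le\sum_{R\in\mathcal G}y(R)\,x(R)=\sum_{p\in X}x(p)\,y(\mathcal G_p)\le x(X).\tag{1}$$

There are only finitely many distinct sets $\mathcal G_p$, so LP duality gives $\min x(X)=\max y(\mathcal G)$. We denote this value by $\kappa^*(\mathcal G)$. It is monotone in $\mathcal G$, and it is at least $1$ when $\mathcal G\neq\emptyset$. Put $\kappa^*=\kappa^*(\mathcal R)$, so that $\kappa^*\le\kappa\le n$.

**Cuttings.** By a *cutting* we mean a finite set $\Xi$ of closed, possibly unbounded, pseudo-trapezoids, called *cells*, that have disjoint interiors and cover $X$. A region *crosses* a cell if its boundary meets the interior of the cell. The regions crossing a cell form its *conflict list*. Each cell is the closure of its interior, which is connected. Hence:

(∗) *If the interior of a region $R$ meets a cell $\sigma$, in particular if $R$ contains a point of $X\cap\sigma$, then $R$ crosses $\sigma$ or contains $\sigma$.*

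A cutting with $s$ cells can be preprocessed in $O(s\log s)$ time for point location in $O(\log s)$ worst-case time [26]. This assigns each point of $X$ to one cell containing it. Let $X_\sigma$ be the set of points assigned to $\sigma$. If $X_\sigma\ne\emptyset$, we call $\sigma$ *nonempty* and fix a *representative* $q_\sigma\in X_\sigma$. In the discrete model the representatives are found by locating all of $X$. In the continuous model we take a generic interior point of each cell.

We use the following algorithmic form of Matoušek's shallow cuttings [21], proved in [3, Lemma 2.1]. Given $N$ well-behaved regions and parameters $1\le l,\rho\le N$, the points lying in at most $l$ regions can be covered by $O((\rho+l\rho^2/N)\varphi(N/l))$ interior-disjoint pseudo-trapezoids, each crossed by at most $N/\rho$ regions. The cells and their conflict lists can be computed in expected time $O((N\log^2\rho+l\rho)\varphi(N/l))$.

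**Lemma 2.1.** *Let $c\ge1$ be a constant, let $r,b\ge1$, and let $\mathcal G$ be a well-behaved family with $|\mathcal G|\le crb$ and $|\mathcal G_p|\le cb$ for all $p\in X$. A cutting with $O(r\varphi(r))$ cells, each crossed by at most $b$ regions of $\mathcal G$, can be computed together with its conflict lists in expected time $O(rb\,\varphi(r)\log^2r)$.*

*Proof.* Put $N=|\mathcal G|$. If $N\le b$, use the plane as a single cell. Otherwise apply the cited result with $\rho=N/b\le cr$ and $l=\min\{N,\lceil cb\rceil\}$. Then $l\rho=O(N)$ and $N/l\le cr$, which gives the bounds. □

We also need the weighted version, which follows by the usual replication of regions.

**Lemma 2.2.** *Let $c\ge1$ be a constant, $r\ge1$, and $\theta>0$. Let $w$ be nonnegative weights on $\mathcal G\subseteq\mathcal R$ with $w(\mathcal G)\le cr\theta$ and $w(\mathcal G_p)\le c\theta$ for all $p\in X$. Then there is a cutting with $O(r\varphi(r))$ cells, each crossed by regions of total weight at most $\theta$. If $\mathcal G$ also satisfies the hypotheses of Lemma 2.1 for a given $b$, the cutting can be computed in expected time $O(rb\,\varphi(r)\log^2r)$.*

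*Proof.* The hypotheses of Lemma 2.1 always hold with $b=n$, so it suffices to prove the second assertion. Replace each $R$ by $\lceil b\,w(R)/\theta\rceil$ copies. There are at most $2crb$ copies, and at most $2cb$ of them contain any one point of $X$.

Treat the copies of a region symbolically as nested infinitesimal enlargements. The union of any subfamily is the union of its outermost copies, so the bound on union complexity is preserved. Apply Lemma 2.1, pass to the limit, and drop the cells that collapse. The cited construction covers a neighborhood of each point of $X$, so the remaining closed cells still cover $X$.

If $R$ crosses a remaining cell, then all its copies cross the corresponding perturbed cell. At most $b$ copies cross that cell, so the crossing regions have total weight at most $\theta$. □

## 3 Fractional Hitting Sets in Near-Linear Time

This section computes $O(\kappa^*)$ points together with a fractional hitting set of weight $O(\kappa^*)$ for the regions that these points miss.

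The algorithm maintains a set $H_0\subseteq X$, the family $\mathcal L$ of *live* regions, namely those not hit by $H_0$, and a list $Q$ of points of $X$, possibly with repetitions. A live region containing $h$ entries of $Q$ has weight $w(R)=2^{-h}$. There are also two parameters, $K$ and $\theta$, and two invariants.

(I1) We have an *index*: a cutting with $O(K\varphi(K))$ cells, preprocessed for point location. Each nonempty cell $\sigma$ stores a list of at most $4n/K$ regions that includes $\mathcal L_p$ for every $p\in X_\sigma$.

(I2) $w(\mathcal L_p)\le\theta$ for every $p\in X$.

By (I1), $|\mathcal L_p|\le4n/K$ for all $p\in X$, and $\mathcal L_p$ can be reported in $O(\log K+n/K)$ time. By (I2), $w/\theta$ is a fractional packing.

Initially $H_0$ and $Q$ are empty, $K=1$, and $\theta=n$. The index has a single cell, whose list is $\mathcal R$. At each step the algorithm *prunes* if $w(\mathcal L)>K\theta$ and *reweights* otherwise. It stops after $T=2\lceil\log_2 2n\rceil$ reweighting steps.

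**Pruning.** In this case $K<w(\mathcal L)/\theta\le\kappa^*\le n$. Put $b=n/K$ and apply Lemma 2.1 to $\mathcal L$, with $r=K$ and $c=4$.

Process the nonempty cells $\sigma$ of the new cutting one at a time. Obtain the current set $\mathcal L_{q_\sigma}$ from the old index. If it has more than $b$ members, add $q_\sigma$ to $H_0$, so that these regions cease to be live. Then store with $\sigma$ the union of its conflict list and of what remains of $\mathcal L_{q_\sigma}$.

By (∗), the stored list includes $\mathcal L_p$ for every $p\in X_\sigma$. Its size is at most $2b=4n/(2K)$. We therefore double $K$ and make the new cutting the index, which preserves (I1). Deleting regions preserves (I2). Each added point removes more than $b$ regions, so the number of added points is less than $n/b$, the old value of $K$.

**Reweighting.** In this case $w(\mathcal L)\le K\theta$. Apply Lemma 2.2 to $\mathcal L$ with threshold $\theta/4$, $r=K$, $b=\lceil n/K\rceil$, and $c=4$. Its hypotheses follow from this inequality and the two invariants.

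For each representative $q$ of the resulting cutting, obtain $\mathcal L_q$ from the index. As long as $w(\mathcal L_q)>\theta/4$, append $q$ to $Q$ and halve the weights of the regions in $\mathcal L_q$. By (I2), this happens at most twice for each $q$.

Consider now any point $p\in X$, say $p\in X_\sigma$. By (∗), every region of $\mathcal L_p$ crosses $\sigma$ or contains $q_\sigma$. Weights never increase, so after all representatives are processed,

$$w(\mathcal L_p)\le\theta/4+\theta/4=\theta/2.$$

We halve $\theta$, which preserves (I2), and keep the index as it was. In terms of the old value of $\theta$, each appended point lowered $w(\mathcal L)$ by more than $\theta/8$. Hence the step appends at most $8K$ points.

**Lemma 3.1.** *Let $\mathcal R\neq\emptyset$ be well behaved. In expected time $O((m+n\varphi(\kappa^*)\log\kappa^*)\log\kappa^*\log n)$ one can compute*

(i) *a number $K$ with $K/2\le\kappa^*\le17K$;*

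(ii) *a set $H_0\subseteq X$ of fewer than $K$ points;*

(iii) *the family $\mathcal L$ of regions missed by $H_0$, and a fractional hitting set $x$ of $\mathcal L$ with $x(X)\le16K$;*

(iv) *an index that reports $\mathcal L_p$, for any $p\in X$, in $O(\log K+n/K)$ time.*

*Proof.* The parameter $K$ is doubled only when $K<\kappa^*$, so $K\le2\kappa^*\le2n$ at all times. For its final value we have $|H_0|\le1+2+\dots+K/2<K$ and $|Q|\le8KT$.

At termination $\theta=n2^{-T}\le2^{-T/2}$. Every live region contains a point of $X$, so by (I2) its weight is at most $2^{-T/2}$. It therefore contains at least $T/2$ entries of $Q$. Let $x(p)$ be $2/T$ times the multiplicity of $p$ in $Q$. This gives (iii). Adding unit weights on $H_0$ to $x$ yields a fractional hitting set of $\mathcal R$, so $\kappa^*\le17K$.

There are $T+\log_2K=O(\log n)$ steps. In each of them $Kb\le3n$, so the cutting takes expected time $O(n\varphi(K)\log^2K)$. Building the point-location structure and finding the representatives take $O((m+K\varphi(K))\log K)$ time. The $O(K\varphi(K))$ representatives are processed in $O(\log K+n/K)$ time each, and $w(\mathcal L)$ is computed in $O(n)$ time. Summing over the steps gives the bound. □

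## 4 The Regions Missed by a Random Sample

Fix a nonempty family $\mathcal G\subseteq\mathcal R$ and a fractional hitting set $x$ of $\mathcal G$, and put $k=x(X)\ge1$. A *sample of rate $t$* is a set $S$ formed by $\lceil tk\rceil$ independent draws from the distribution $x/k$. For every $A\subseteq X$,

$$\Pr[S\cap A=\emptyset]\le(1-x(A)/k)^{tk}\le e^{-t\,x(A)}.\tag{2}$$

Let $\mathcal M(S)$ be the family of regions of $\mathcal G$ that $S$ misses. We determine rates at which the expectation of $\kappa^*(\mathcal M(S))$ is a small fraction of $k$. The cuttings and separators of this section appear only in the analysis and are never computed.

The regions have bounded VC-dimension, so the $\varepsilon$-net theorem [8, 17] applies in the following form. For every constant $\eta>0$, every probability distribution, and every $z\ge1$, a sample of $O(z\log z)$ independent draws hits all regions of measure at least $1/z$, with probability at least $1-\eta$.

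**The average packing.** For each outcome $S$, fix a maximum fractional packing $y_S$ of $\mathcal M(S)$, extended by zero to the rest of $\mathcal G$. Define

$$\bar y(R)=\mathsf E\,[y_S(R)]\qquad\text{for }R\in\mathcal G.$$

As a convex combination of fractional packings, $\bar y$ is a fractional packing. By linearity of expectation and (1),

$$\mathsf E\,[\kappa^*(\mathcal M(S))]=\bar y(\mathcal G)\le k.\tag{3}$$

The weights $\bar y$ depend on $x$ and $t$, but they are not random. We may therefore apply (2) to sets defined in terms of $\bar y$.

**The discrete model.** Here it suffices to consider each cell of a cutting for $\bar y$ separately.

**Lemma 4.1.** *For every constant $0<\delta<1$ there is a constant $C$ such that, if $t\ge C\min\{\varphi(k),\log k\}$, then $\mathsf E[\kappa^*(\mathcal M(S))]\le\delta k$.*

*Proof.* Suppose first that $t\ge C\log k$. By the $\varepsilon$-net theorem, $\mathcal M(S)$ is empty with probability at least $1-\delta$. Since $\kappa^*(\mathcal M(S))\le k$ always, the claim follows.

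Now suppose that $t\ge C\varphi(k)$. Apply Lemma 2.2 to $\bar y$ with $\theta=\delta/2$, $r=k$, and $c=2/\delta$. We obtain a cutting $\Xi$ with $O(k\varphi(k))$ cells, where the constant does not depend on $t$.

Let $\sigma$ be a nonempty cell, and let $\mathcal G^\sigma$ be the set of regions of $\mathcal G$ that contain $\sigma$. They all contain $q_\sigma$, so $y_S(\mathcal G^\sigma)\le1$ for every $S$. If $S$ meets $X_\sigma$, they are all hit and $y_S(\mathcal G^\sigma)=0$. Thus (2) gives $\bar y(\mathcal G^\sigma)\le e^{-t\,x(X_\sigma)}$. By (∗), every $p\in X_\sigma$ satisfies

$$\bar y(\mathcal G_p)\le\delta/2+e^{-t\,x(X_\sigma)}.$$

Substituting this in (1) and using $ze^{-tz}\le1/t$, we obtain

$$\bar y(\mathcal G)\le\sum_{p}x(p)\,\bar y(\mathcal G_p)\le\frac{\delta k}2+\sum_{\sigma\in\Xi}x(X_\sigma)\,e^{-t\,x(X_\sigma)}\le\frac{\delta k}2+\frac{|\Xi|}{t}.$$

For $C$ large enough the last term is at most $\delta k/2$, and (3) completes the proof. □

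**The continuous model.** Now $\bar y$ satisfies the packing constraints throughout the plane, so its cutting is a planar subdivision. We use this to confine most of the weight $\bar y$ to small independent pieces.

**Lemma 4.2.** *In the continuous model, for every constant $0<\delta<1$ there are pairwise disjoint sets $P_1,\dots,P_s\subseteq X$, not depending on the outcome $S$, with the following properties.*

(i) *$x(P_i)=O(\varphi(k))$ for each $i$, with a constant independent of $t$.*

(ii) *The regions $R\in\mathcal G$ for which $R\cap X$ lies in no single $P_i$ have total $\bar y$-weight at most $\delta k/2$.*

*Proof.* Put $\Lambda=A\varphi(k)$, for a large constant $A$. If $k\le\Lambda$, take $s=1$ and $P_1=X$. Assume therefore that $k>\Lambda$.

Apply Lemma 2.2 to $\bar y$ with $\theta=c=1$ and $r=k$. The resulting cutting $\Xi$ has $O(k\varphi(k))$ closed cells. They cover the dense set $X$, and hence the plane. The regions crossing a cell have weight at most $1$, and so do the regions containing it. By (∗), the regions whose interiors meet a given cell have weight at most $2$.

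Let $\Gamma$ be the graph on $\Xi$ in which two cells are adjacent if they share a boundary arc. This graph is planar. For each region $R$, the cells meeting the interior of $R$ induce a connected subgraph of $\Gamma$. Indeed, this interior is open and connected, and it stays connected when the finitely many vertices of the subdivision are removed.

We use a theorem of Lipton and Tarjan [20]. Given an $N$-vertex planar graph with nonnegative vertex costs of total at most $1$, and $0<\beta\le1$, one can remove $O(\sqrt{N/\beta})$ vertices so that every remaining component has cost at most $\beta$. Give each cell $\sigma$ the cost $x(X_\sigma)/k$, and take $\beta=\Lambda/k$. The set $B$ of removed cells has size

$$|B|=O\!\left(\sqrt{k\varphi(k)\cdot k/\Lambda}\right)=O(k/\sqrt A),$$

which is at most $\delta k/4$ if $A$ is large enough.

Let $P_i$ be the union of the sets $X_\sigma$ over the $i$th component of $\Gamma-B$. Then $x(P_i)\le\Lambda$. If the interior of $R$ meets no cell of $B$, then all the cells it meets belong to one component, and so $R\cap X\subseteq P_i$ for some $i$. The other regions have total weight at most $2|B|\le\delta k/2$. □

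**Lemma 4.3.** *In the continuous model, for every constant $0<\delta<1$ there is a constant $C$ such that, if $t\ge C\log\varphi(k)$, then $\mathsf E[\kappa^*(\mathcal M(S))]\le\delta k$.*

*Proof.* Take the sets of Lemma 4.2, and put

$$k_i=x(P_i),\qquad \mathcal G^{(i)}=\{R\in\mathcal G : R\cap X\subseteq P_i\}.$$

Consider an index $i$ with $\mathcal G^{(i)}\ne\emptyset$. The restriction of $x$ to $P_i$ is a fractional hitting set of $\mathcal G^{(i)}$. Hence $k_i\ge1$, and (1) gives $y_S(\mathcal G^{(i)})\le k_i$ for every $S$.

The number of draws that fall in $P_i$ is binomial with mean at least $tk_i\ge t$. By Chernoff's bound it is at least $tk_i/2$, except with probability at most $e^{-t/8}\le\delta/4$. Condition on which draws fall in $P_i$. These draws are then independent with distribution $x/k_i$ on $P_i$, under which every region of $\mathcal G^{(i)}$ has measure at least $1/k_i$.

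We have $\log k_i=O(\log\varphi(k))$. So, for $C$ large enough, the $\varepsilon$-net theorem shows that $tk_i/2$ such draws hit all of $\mathcal G^{(i)}$, except with probability at most $\delta/4$. Altogether $y_S(\mathcal G^{(i)})=0$ with probability at least $1-\delta/2$, and thus $\bar y(\mathcal G^{(i)})\le\delta k_i/2$.

The sets $P_i$ are disjoint, so $\sum_ik_i\le k$. Together with Lemma 4.2(ii), this gives

$$\bar y(\mathcal G)\le\frac{\delta k}2+\sum_i\frac{\delta k_i}2\le\delta k,$$

and (3) completes the proof. □

## 5 Hitting Sets for Well-Behaved Regions

We treat the two models together. Put $\psi(k)=\min\{\varphi(k),\log k\}$ in the discrete model and $\psi(k)=\log\varphi(k)$ in the continuous model. In both cases $\psi$ is nondecreasing, $1\le\psi\le\varphi$, and $\psi(ck)=O(\psi(k))$ for constant $c$. Let $C\ge1$ be the constant of Lemma 4.1 or Lemma 4.3, respectively, for $\delta=1/64$.

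**The algorithm.** Start with $\mathcal R^{(0)}=\mathcal R$. As long as $\mathcal R^{(i)}\neq\emptyset$, perform round $i$, which consists of the following steps.

I. Apply Lemma 3.1 to $\mathcal R^{(i)}$, obtaining $K$, $H_0$, $\mathcal L$, $x$, and an index. Add $H_0$ to the output. If $\mathcal L=\emptyset$, stop.

II. Put $k=x(X)$. Draw a sample $S$ of rate $C\psi(k)$ by choosing entries of the list $Q$ uniformly at random. Add $S$ to the output.

III. Query the index with each point of $S$, and let $\mathcal R^{(i+1)}$ consist of the regions of $\mathcal L$ that are not reported.

A region is discarded only after it has been hit, so the output is a hitting set.

**Size and running time.** Put $n_i=|\mathcal R^{(i)}|$ and $\kappa_i^*=\kappa^*(\mathcal R^{(i)})$, with both equal to $0$ after termination. By monotonicity, $\kappa_i^*\le\kappa^*$. In round $i$ we have $k\le16K\le32\kappa_i^*$.

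Condition on everything that precedes Step II of round $i$. By Lemma 4.1 or Lemma 4.3, the expectation of $\kappa^*_{i+1}$ is at most $k/64\le\kappa_i^*/2$. By (2), each region survives with probability at most $1/e$. It follows by induction that

$$\mathsf E[\kappa_i^*]\le2^{-i}\kappa^*\qquad\text{and}\qquad\mathsf E[n_i]\le2^{-i}n.\tag{4}$$

Round $i$ outputs $O(K\psi(K))=O(\kappa_i^*\psi(\kappa^*))$ points. By (4), the expected size of the output is $O(\kappa^*\psi(\kappa^*))$.

Steps II and III take $O(K\varphi(K)(\log K+n_i/K))$ time, which is within the bound for Step I because $K\le2n_i$. Given $\mathcal R^{(i)}$, the expected cost of round $i$ is therefore

$$O\big((m+n_i\varphi(\kappa^*)\log\kappa^*)\log\kappa^*\log n\big).$$

Round $i$ is performed only if $\kappa^*_i\ge1$, which by (4) has probability at most $2^{-i}\kappa^*$. So the expected number of rounds is $O(\log\kappa^*)$. Since $\sum_i\mathsf E[n_i]\le2n$, the total expected time is

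$$O\big((m+n\varphi(\kappa^*))\log^2\kappa^*\log n\big).$$

Finally, we make the size bound hold with certainty. A preliminary application of Lemma 3.1 to $\mathcal R$ gives a number $K_0$ with $K_0/2\le\kappa^*\le17K_0$. The expected size of the output is then at most $A'K_0\psi(K_0)$, for a constant $A'$. We repeat the algorithm independently until its output has at most twice this size. By Markov's inequality each run succeeds with probability at least $1/2$, so the expected time at most doubles. This proves the two main results.

**Theorem 5.1.** *Let $\mathcal R$ be a well-behaved set of $n$ planar regions with union complexity $r\varphi(r)$, and let $X$ be a set of $m$ points that meets every region and avoids their boundaries. A hitting set for $(X,\mathcal R)$ of size*

$$O\big(\kappa\min\{\varphi(\kappa),\log\kappa\}\big)$$

*can be computed in randomized expected time $O((m+n\varphi(\kappa))\log^2\kappa\log n)$. Both bounds also hold with $\kappa^*$ in place of $\kappa$.*

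**Theorem 5.2.** *Let $\mathcal R$ be a well-behaved set of $n$ planar regions with union complexity $r\varphi(r)$. A hitting set for $(\mathbb R^2,\mathcal R)$ of size*

$$O\big(\kappa\log\varphi(\kappa)\big)$$

*can be computed in randomized expected time $O(n\varphi(\kappa)\log^2\kappa\log n)$. Both bounds also hold with $\kappa^*$ in place of $\kappa$.*

**Remarks.** (i) Let $\mathcal R$ be well behaved, let $P$ be a finite point set avoiding the boundaries, and let $0<\varepsilon\le1$. Giving each point of $P$ the weight $1/(\varepsilon|P|)$ shows that the regions containing at least $\varepsilon|P|$ points have $\kappa^*\le1/\varepsilon$. The theorems therefore give an $\varepsilon$-net for $(P,\mathcal R)$ of size $O(\varepsilon^{-1}\varphi(1/\varepsilon))$ and a weak $\varepsilon$-net of size $O(\varepsilon^{-1}\log\varphi(1/\varepsilon))$.

(ii) If some regions may contain no point of $X$, they can be removed beforehand. Perform pruning steps unconditionally until $K>n$, and then query the index with every point of $X$. The empty regions are exactly the live regions that are never reported. This takes an additional $O((m+n\varphi(n)\log n)\log^2n)$ expected time.

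## 6 Conclusions

For well-behaved planar regions, the factor $\log n$ in the approximation guarantee of [3] can be removed without increasing the running time. In the continuous model, the remaining factor $\varphi(\kappa)$ can also be replaced by its logarithm. Two questions remain.

- Can the running time be reduced to $O((m+n)\log n)$, with a constant approximation factor, for all well-behaved families of linear union complexity?
- Is there a near-linear algorithm for the continuous model whose factor is $o(\log\varphi(\kappa))$ when $\varphi$ is unbounded and slowly growing?
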